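# A short proof of consistency and asymptotic normality for local likelihood in dynamic networks with degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replicated time-varying networks can be described by a degree-corrected block model with a random effect for each subject. Li, von Sachs and Pircalabelu (2026) estimate this model by local likelihood, and their main result is that the estimator is consistent and asymptotically normal. We give a shorter, self-contained proof. Since the node set is fixed, the estimator depends on the data only through a finite vector of smoothed graph frequencies. A deterministic identity, in the tradition of Birch's treatment of multinomial models, linearises this dependence. Consistency, the rate and the limit law then follow from one central limit theorem for bounded vectors, with no uniform law of large numbers and no sample Hessian. The proof covers global maximisers over the unbounded parameter space and identifies the random-effect variance. We also show by example which qualifications the original statements need, notably at the endpoint of the time interval.

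**Keywords:** Replicated networks; Local likelihood; Multinomial model; Identifiability; Asymptotic normality.

## 1 Introduction

Studies of brain connectivity often record a sequence of networks for each of several subjects. These networks have communities and hubs in common, change over time, and differ between subjects. Li, von Sachs and Pircalabelu (2026), hereafter LSP, combine these features in a mixed-effects degree-corrected stochastic block model, which they fit by maximising a kernel-weighted marginal likelihood. Their Theorems 1 and 2 give the convergence rate and the Gaussian limit on which inference for the model rests.

Kernel-weighted likelihoods have been studied by Staniswalis (1989), Aerts and Claeskens (1997) and, for time series, Kristensen and Lee (2019). The proof of LSP, which to our knowledge is the only one available for this model, follows the usual route for local M-estimators. It proves uniform convergence of the criterion and of its Hessian, and expands the expected criterion, score and Hessian in time. It then obtains the rate by bounding the criterion on a shrinking sphere, and finally expands the score equation. Two points are passed over. The parameter space is treated as compact although it is unbounded, and the identifiability result invoked concerns the fixed effects rather than the marginal law of a network.

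An older theory suggests a shortcut. In a multinomial model, the maximum likelihood estimator is a function of the cell frequencies that is differentiable at the true cell probabilities (Rao, 1957; Birch, 1964; see also Bishop et al., 1975, Chapter 14). Likewise, the local constant likelihood fit to a binary response is well known to be a transform of the Nadaraya–Watson estimator. The multinomial theory requires a strong form of identifiability. Our model is a Rasch model whose items are pairs of nodes, and the idea of identifying such models from one-item and two-item margins appears in psychometrics (San Martín and Rolin, 2013).

In this paper we regard each whole graph as one multinomial cell, which separates the optimisation from the randomness. The proof has three short parts: identifiability (Proposition 1), a deterministic linearisation (Lemma S1), and the limit law of a weighted average (Lemma S2). Lemma S1 adapts the result of Rao and Birch to a moving target, and Proposition 1 uses the single-crossing device of Karlin and Novikoff (1963). Our contribution is the reduction and its verification for this model. All three parts are proved in full, and the only limit theorem we quote is that of Lindeberg and Feller.

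Section 2 recalls the model, Section 3 states the theorems, and Section 4 compares the two proofs. The proofs are in Sections S1 and S2 of the Supplementary Material below. Section S3 contains counterexamples, which the proofs do not use.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\rightsquigarrow$ for convergence in distribution. Logarithms of vectors are taken entrywise. Throughout, $X$ is standard normal, $\psi(x)=1/(1+\exp(-x))$, and $\nu_{jk}=\int x^jK^k(x)\,dx$ for the kernel $K$.

## 2 Mixed-effects degree-corrected stochastic block models

Consider $n$ nodes with known labels $c_i\in\{1,\dots,G\}$ and membership matrix $C\in\{0,1\}^{n\times G}$. A parameter is a vector $\zeta=(\theta^\top,\mathrm{vec}(Z)^\top,\sigma^2)^\top$ in
$$
\Xi=\{\zeta:\ \theta\in\mathbb R^n,\ C^\top\theta=0,\ Z=Z^\top\in\mathbb R^{G\times G},\ \sigma^2>0\}.
$$
The closure $\overline\Xi$ also allows $\sigma^2=0$. The set $\Xi$ is open in its linear span, whose dimension $d$ is at least 2. Let the columns of $\mathcal P$ be an orthonormal basis of this span.

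For a dyad $e=(i,j)$ with $i<j$, put $\Theta_e=\theta_i+\theta_j+Z_{c_ic_j}$. Given a subject effect $\sigma X$, the edges are independent with probabilities $\psi(\Theta_e+\sigma X)$. Thus a graph $A=(A_e)$ in the finite set $\mathcal A=\{0,1\}^{\binom n2}$ has marginal probability
$$
p_A(\zeta)=\mathbb E\prod_e\psi(\Theta_e+\sigma X)^{A_e}\{1-\psi(\Theta_e+\sigma X)\}^{1-A_e}>0. \tag{1}
$$
Every derivative of the integrand in $(\Theta,\sigma)$ is bounded by a polynomial in $|X|$. By dominated convergence, $p=(p_A)_{A\in\mathcal A}$ is continuous on $\overline\Xi$ and infinitely differentiable where $\sigma^2>0$.

We observe graphs $A_m(u^s)$ for subjects $m=1,\dots,M$ at times $u^s=s/T$, $s=1,\dots,T$. The graph $A_m(u^s)$ has law $\pi(u^s)$, where $\pi(u)=p(\xi(u))$ and $\xi(\cdot)$ is the true parameter curve. As in the variance calculations of LSP, the graphs are independent over $(m,s)$.

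**Proposition 1 (Identifiability).** *Suppose that $n\ge3$ and that the linear map $(\theta,Z)\mapsto(\Theta_e)_e$ is injective on $\{C^\top\theta=0,\ Z=Z^\top\}$. Then*

*(i) $p$ is injective on $\overline\Xi$;*

*(ii) for every $\epsilon>0$, the set $D_\epsilon=\{\zeta\in\overline\Xi:\min_Ap_A(\zeta)\ge\epsilon\}$ is compact.*

Both hypotheses follow from Assumption 1(vi) below, as we check in Section S2.1.

## 3 Estimation

### 3.1 Local likelihood estimation

Fix a target grid point $u^t$ and a bandwidth $h$, and put $x_s=(u^s-u^t)/h$. The estimator of LSP is
$$
\tilde\xi_h(u^t)\in\operatorname*{arg\,max}_{\zeta\in\Xi}\ \sum_{s=1}^T\sum_{m=1}^MK(x_s)\log p_{A_m(u^s)}(\zeta). \tag{2}
$$
We allow any measurable choice of maximiser, and an arbitrary value when there is none. The following conditions are theirs, with the same numbering.

**Assumption 1.**

(i) The numbers $n$ and $G$ are fixed and no community is empty. As $T\to\infty$, with $M$ fixed or depending on $T$, we have $h\to0$ and $MTh\to\infty$.

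(ii) The curve $\xi(\cdot)$ stays in a compact subset of $\Xi$.

(iii) Its components belong to $C^2[0,1]$.

(iv) The kernel $K$ is bounded and even, vanishes outside $[-1,1]$, and has integral one.

(v) The marginal log-likelihood is three times continuously differentiable, with bounded second derivatives.

(vi) For each $u\in(0,1]$ and $A\sim\pi(u)$, the matrices
$$
J(u)=-\mathcal P^\top\mathbb E\{\nabla^2\log p_A(\xi(u))\}\mathcal P,\qquad
\Upsilon(u)=\mathrm{Var}\{\mathcal P^\top\nabla\log p_A(\xi(u))\}
$$
are positive definite.

LSP write (vi) with averages over subjects, which reduce to the above because the subjects are identically distributed. We do not use (v), and $K$ may take negative values.

For (2) to be meaningful, the kernel must give enough weight to the grid. With $W=\sum_{s=1}^TK(x_s)$, we express this as
$$
\liminf_{T\to\infty}\ W/(1+Th)>0. \tag{3}
$$
LSP take $Th\to\infty$ (see the comments after their Theorem 2) and replace kernel sums by integrals, so their proof uses the stronger property $W/(Th)\to1$. For $u^t\to u\in(0,1]$, condition (3) is automatic in each of the following cases.

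- The kernel is Riemann integrable, $Th\to\infty$, and either $u^t+h\le1$, or $u^t=1$, or $K\ge0$. Riemann sums then give $\liminf W/(Th)\ge1/2$.
- The kernel is nonnegative and at least $c>0$ on some interval $[-\delta,\delta]$, as is the Epanechnikov kernel. Then $W\ge c(1+\lfloor\delta Th\rfloor)$ for large $T$, however $Th$ behaves.

### 3.2 Asymptotic properties

**Theorem 1 (Consistency).** *Let Assumption 1 and (3) hold, and let $u^t\to u\in(0,1]$. Then the maximum in (2) is attained with probability tending to one, and $\tilde\xi_h(u^t)\xrightarrow{p}\xi(u)$. If $u^t+h\le1$ for large $T$, which is automatic when $u<1$, then*
$$
\|\tilde\xi_h(u^t)-\xi(u^t)\|=O_p\big(h^2+(MTh)^{-1/2}\big).
$$
*Without this restriction, the bound holds with $h$ in place of $h^2$.*

Since $\xi$ is Lipschitz, the error can also be measured from $\xi(u)$ whenever $|u^t-u|$ is at most of the order of the bound, in particular when $u^t=u$.

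To describe the bias, define
$$
a(u)=\sum_{A\in\mathcal A}\pi_A''(u)\,\mathcal P^\top\nabla\log p_A(\xi(u)).
$$
This is the vector that LSP define in the proof of their Lemma S2, with the expectation written as a sum.

**Theorem 2 (Asymptotic normality).** *Let Assumption 1 hold with $K$ Riemann integrable, $Th\to\infty$ and $MTh^5=O(1)$. Let $u^t\to u\in(0,1]$ with $u^t+h\le1$ for large $T$, which is automatic when $u<1$. Then*
$$
\sqrt{MTh}\left[\tilde\xi_h(u^t)-\xi(u^t)-\frac{\nu_{21}}2h^2\,\mathcal PJ^{-1}(u^t)a(u^t)\right]\rightsquigarrow\mathcal N(0,\Sigma_\xi(u)),
$$
*where $\Sigma_\xi(u)=\nu_{02}\,\mathcal PJ^{-1}(u)\Upsilon(u)J^{-1}(u)\mathcal P^\top$.*

The proof also shows that $\Upsilon=J$, so the covariance equals $\nu_{02}\mathcal PJ^{-1}(u)\mathcal P^\top$. Taking a single coordinate gives the limit law of a degree parameter, which is Corollary 1 of LSP.

**Remark 1.** Read literally, the statements of LSP also claim the $h^2$ rate and the above limit at $u^t=1$, and they measure the rate from $\xi(u)$. They leave $Th\to\infty$, the convergence of kernel sums and independence over time to the surrounding text or the proofs. Section S3 shows that the conclusions can fail if any of the corresponding qualifications made here is dropped.

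## 4 Discussion

The proof is short because the local likelihood is linear in one finite-dimensional average. Convergence of that average replaces both uniform laws of large numbers used by LSP. The score equation gives an exact linear relation between the error of the estimator and the error of the average. The rate therefore needs no separate argument, and no random Hessian appears. Time enters through a single Taylor expansion of the cell probabilities.

Only Lemma S2 uses independence. A central limit theorem for the smoothed frequencies under serial dependence, as produced by overlapping windows, would transfer to the estimator in the same way. The argument does rely on $n$ being fixed, as do the theorems of LSP.

# Supplementary Material

## S1. Proofs for Section 2

**Proof of Proposition 1.** (i) Suppose that $p(\zeta)=p(\zeta^*)$, with $\sigma\le\sigma^*$. Put $F_e=\psi(\Theta_e+\sigma X)$ and $F_e^*=\psi(\Theta_e^*+\sigma^*X)$. The two laws have the same one-edge and two-edge margins, so
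$$
\mathbb EF_e=\mathbb EF_e^*,\qquad \mathbb E(F_eF_f)=\mathbb E(F_e^*F_f^*)\quad(e\ne f).
$$
Assume that $\sigma<\sigma^*$. Then $F_e^*-F_e$ has the sign of $X-y_e$, where $y_e=(\Theta_e-\Theta_e^*)/(\sigma^*-\sigma)$. For every bounded nondecreasing function $g$, it follows that
$$
\mathbb E[(F_e^*-F_e)g(X)]=\mathbb E[(F_e^*-F_e)\{g(X)-g(y_e)\}]\ge0,
$$
with strict inequality if $g$ is strictly increasing. Since $n\ge3$, there are two distinct dyads $e$ and $f$. As functions of $X$, $F_f^*$ is strictly increasing and $F_e$ is nondecreasing. Hence
$$
0=\mathbb E[F_e^*F_f^*-F_eF_f]=\mathbb E[(F_e^*-F_e)F_f^*]+\mathbb E[(F_f^*-F_f)F_e]>0,
$$
a contradiction. Thus $\sigma=\sigma^*$. Since $\mathbb EF_e$ is strictly increasing in $\Theta_e$, we get $\Theta_e=\Theta_e^*$ for all $e$, and so $\zeta=\zeta^*$.

(ii) The set $D_\epsilon$ is closed, so it suffices to bound it. Take $\zeta\in D_\epsilon$ and distinct dyads with $\Theta_e\le\Theta_f$. Note that $\psi'=\psi(1-\psi)$ has integral one and that the density of $X$ is at most one. If $\sigma>0$, then
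$$
\epsilon\le\mathbb P_\zeta(A_e=1,A_f=0)=\mathbb E[F_e(1-F_f)]\le\mathbb E\,\psi'(\Theta_e+\sigma X)\le1/\sigma .
$$
Thus $\sigma\le1/\epsilon$. Next, the bounds $\psi(x)\le\exp(x)$ and $1-\psi(x)\le\exp(-x)$ give, for every dyad $e$,
$$
\epsilon\le\min\{\mathbb EF_e,\ 1-\mathbb EF_e\}\le\exp(-|\Theta_e|+\sigma^2/2).
$$
So $(\Theta_e)_e$ is bounded on $D_\epsilon$. It is an injective linear image of $(\theta,Z)$, which is therefore bounded too. □

## S2. Proofs for Section 3

### S2.1 Definitions

Let $S(\zeta)$ be the $d\times|\mathcal A|$ matrix with columns $\mathcal P^\top\nabla\log p_A(\zeta)$. The Jacobian of $p$ in the basis $\mathcal P$ is $\dot p=\mathrm{diag}(p)S^\top$. Differentiating $\sum_Ap_A=1$ once and twice gives the usual score identities
$$
S(\zeta)p(\zeta)=0\ \text{ on }\Xi,\qquad S\dot p=S\,\mathrm{diag}(p)S^\top=\Upsilon(u)=J(u)\ \text{ at }\zeta=\xi(u). \tag{S2.1}
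$$

By Assumption 1(vi), $S(\xi(u))$ has rank $d\ge2$. Since it annihilates $\pi(u)$, we have $|\mathcal A|\ge3$ and hence $n\ge3$. Moreover, $\dot p(\xi(u))$ is injective, so $p$ is not constant along any line through $\xi(u)$ in $\Xi$. By (1), no nonzero pair $(\theta,Z)$ satisfying the constraints can then have $\Theta_e=0$ for all $e$. Thus Proposition 1 applies.

Under (3), $W>0$ for large $T$, and we define
$$
w_s=\frac{K(x_s)}W,\qquad \mu_j=\sum_sw_sx_s^j,\qquad v=\frac1M\sum_sw_s^2,\qquad \hat p=\frac1M\sum_{m,s}w_s\,\delta_{A_m(u^s)},
$$
where $\delta_A\in\mathbb R^{\mathcal A}$ is the unit vector indexed by $A$. The criterion in (2) equals $MW\,\hat p^\top\log p(\zeta)$. Therefore (2) amounts to maximising $\hat p^\top\log p(\zeta)$.

Finally, for the limit point $u$, put
$$
L=\mathcal PJ^{-1}(u)S(\xi(u)),
$$
and let $\Gamma(\cdot)=\mathrm{diag}(\pi(\cdot))-\pi(\cdot)\pi(\cdot)^\top$ be the multinomial covariance matrix.

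### S2.2 Preliminary lemmas

The first lemma involves no randomness, and the second involves no optimisation.

**Lemma S1.** *Let Assumption 1 hold. Let $\xi_k\in\Xi$ and $q_k\in\mathbb R^{\mathcal A}$ satisfy $\xi_k\to\xi(u)$ and $q_k\to\pi(u)$. For large $k$, the function $q_k^\top\log p(\cdot)$ attains its maximum on $\Xi$. For any choice of maximisers $\zeta_k$, there are matrices $L_k\to L$ such that, for large $k$,*
$$
\zeta_k-\xi_k=L_k\{q_k-p(\xi_k)\}.
$$

**Lemma S2.** *Let Assumption 1 and (3) hold, and let $u^t\to u\in(0,1]$. Then $\mu_1$ and $\mu_2$ are bounded, $v=O((MTh)^{-1})$, and*
$$
\mathbb E\hat p-\pi(u^t)=h\mu_1\pi'(u^t)+\tfrac12h^2\mu_2\pi''(u^t)+o(h^2),\qquad
\frac{\hat p-\mathbb E\hat p}{\sqrt v}\rightsquigarrow\mathcal N(0,\Gamma(u)).
$$

**Proof of Lemma S1.** *Step 1. Location of the maximisers.* There are constants $c,c'>0$ such that, for large $k$, all entries of $q_k$ exceed $c$ and $q_k^\top\log\pi(u)\ge-c'$. Consider any $\zeta\in\overline\Xi$ that does at least as well as $\xi(u)$, that is,
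$$
q_k^\top\log p(\zeta)\ge q_k^\top\log\pi(u). \tag{S2.2}
$$
Every term on the left is negative, so $c\log p_A(\zeta)\ge-c'$ for each $A$. Thus $\zeta$ lies in the compact set $D_\epsilon$ with $\epsilon=\exp(-c'/c)$. The maximum over $\overline\Xi$ is therefore attained, and all maximisers lie in $D_\epsilon$.

Let $\zeta_*$ be a limit point of a sequence of such maximisers. Passing to the limit in (S2.2) and using $\log x\le x-1$, we obtain
$$
0\le\sum_A\pi_A(u)\log\frac{p_A(\zeta_*)}{\pi_A(u)}\le\sum_A\{p_A(\zeta_*)-\pi_A(u)\}=0.
$$
Equality forces $p(\zeta_*)=\pi(u)$, so $\zeta_*=\xi(u)$ by Proposition 1(i). Hence every sequence of maximisers converges to $\xi(u)$. In particular, for large $k$ all maximisers over $\overline\Xi$ lie in $\Xi$, and they are exactly the maximisers over $\Xi$.

*Step 2. The linear identity.* The first-order condition and (S2.1) give $S(\zeta_k)q_k=0=S(\zeta_k)p(\zeta_k)$. Writing $\zeta_k-\xi_k=\mathcal P\vartheta_k$ and using the convexity of $\Xi$, we get
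$$
S(\zeta_k)\{q_k-p(\xi_k)\}=S(\zeta_k)\{p(\zeta_k)-p(\xi_k)\}=J_k\vartheta_k,
$$
where
$$
J_k=S(\zeta_k)\int_0^1\dot p(\xi_k+x\mathcal P\vartheta_k)\,dx .
$$
By continuity and (S2.1), $J_k\to J(u)$, which is invertible. Take $L_k=\mathcal PJ_k^{-1}S(\zeta_k)$. □

**Proof of Lemma S2.** At most $1+2Th$ weights are nonzero. They sum to one, and by (3) they are uniformly $O(1/(1+Th))$. Hence, using Cauchy–Schwarz for the lower bound,
$$
\sum_s|w_s|=O(1),\qquad \frac1{M(1+2Th)}\le v=O\Big(\frac1{M(1+Th)}\Big).
$$
This proves the claims on $\mu_1$, $\mu_2$ and $v$.

Since $\pi$ is twice continuously differentiable,
$$
\pi(u^s)-\pi(u^t)=hx_s\pi'(u^t)+\tfrac12h^2x_s^2\pi''(u^t)+o(h^2)
$$
uniformly over $|x_s|\le1$. Multiplying by $w_s$ and summing gives the expansion of $\mathbb E\hat p=\sum_sw_s\pi(u^s)$.

For the limit law we use the following case of the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). Suppose that each row of a triangular array consists of independent centred vectors, bounded in norm by a constant tending to zero. If the covariance of the row sum tends to $\Gamma$, then the row sum converges in distribution to $\mathcal N(0,\Gamma)$.

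Here the summands are $w_s\{\delta_{A_m(u^s)}-\pi(u^s)\}/(M\sqrt v)$. Their norms are uniformly $O(\{M(1+Th)\}^{-1/2})$, which tends to zero. The covariance of their sum is $\sum_sw_s^2\Gamma(u^s)/\sum_sw_s^2$, which tends to $\Gamma(u)$ by continuity. □

### S2.3 Proof of Theorem 1: Consistency

Put $\Delta=\hat p-\pi(u^t)$. Lemma S2 gives
$$
\|\Delta\|=O_p\big(h|\mu_1|+h^2+(MTh)^{-1/2}\big), \tag{S2.3}
$$
so $\hat p\xrightarrow{p}\pi(u)$.

Lemma S1 holds for all sequences. Hence, for each $\eta>0$, whenever $(\xi^\circ,q)\in\Xi\times\mathbb R^{\mathcal A}$ is close enough to $(\xi(u),\pi(u))$, maximisers $\zeta$ of $q^\top\log p(\cdot)$ exist and all of them satisfy
$$
\|\zeta-\xi^\circ-L\{q-p(\xi^\circ)\}\|\le\eta\,\|q-p(\xi^\circ)\|.
$$
Take $(\xi^\circ,q)=(\xi(u^t),\hat p)$. Then the maximum in (2) is attained with probability tending to one, and
$$
\tilde\xi_h(u^t)-\xi(u^t)=L\Delta+o_p(\|\Delta\|). \tag{S2.4}
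$$
Together, (S2.3) and (S2.4) prove consistency and the bound $O_p(h+(MTh)^{-1/2})$.

For large $T$ we have $u^t-h>0$. If also $u^t+h\le1$, the points $x_s$ in $[-1,1]$ are symmetric about zero. Since $K$ is even, $\mu_1=0$, which gives the stated rate. □

### S2.4 Proof of Theorem 2: Asymptotic normality

The points $x_s$ in $[-1,1]$ form a full grid of mesh $1/(Th)\to0$. Riemann sums give
$$
W/(Th)\to1,\qquad \mu_2\to\nu_{21},\qquad MTh\,v\to\nu_{02}.
$$
In particular (3) holds. Since $\mu_1=0$ and $\sqrt{MTh}\,h^2=O(1)$, Lemma S2 yields
$$
\sqrt{MTh}\left[\Delta-\frac{\nu_{21}}2h^2\pi''(u^t)\right]\rightsquigarrow\mathcal N(0,\nu_{02}\Gamma(u)).
$$
Thus $\sqrt{MTh}\,\Delta=O_p(1)$, and (S2.4) gives
$$
\sqrt{MTh}\left[\tilde\xi_h(u^t)-\xi(u^t)-\frac{\nu_{21}}2h^2L\pi''(u^t)\right]\rightsquigarrow\mathcal N(0,\nu_{02}L\Gamma(u)L^\top).
$$
By (S2.1), $S(\xi(u))\Gamma(u)S(\xi(u))^\top=\Upsilon(u)$, so the covariance is $\Sigma_\xi(u)$. Finally, $a(u^t)=S(\xi(u^t))\pi''(u^t)$, so continuity gives $L\pi''(u^t)=\mathcal PJ^{-1}(u^t)a(u^t)+o(1)$. The last term is negligible because $\sqrt{MTh}\,h^2=O(1)$. □

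## S3. Counterexamples for Remark 1

Unless stated otherwise, $M$ is fixed, $h=T^{-1/5}$ and $K=1/2$ on $[-1,1]$. Then $h^2+(MTh)^{-1/2}$ has order $h^2$.

**The endpoint.** Let $u^t=u=1$ and $\xi'(1)\ne0$. Then $\mu_1\to-1/2$, and (S2.1) gives $L\pi'(1)=\xi'(1)$. By Lemma S2 and (S2.4),
$$
h^{-1}\{\tilde\xi_h(1)-\xi(1)\}\xrightarrow{p}-\xi'(1)/2\ne0.
$$
Both the $h^2$ rate and the limit in Theorem 2 fail. This is the familiar boundary bias of local constant estimators; see, for example, Kristensen and Lee (2019).

**The centring.** Let $u<1$ and $\xi'(u)\ne0$, and choose grid points with $(u^t-u)/h\to1$. Theorem 1 gives $h^{-1}\{\tilde\xi_h(u^t)-\xi(u)\}\xrightarrow{p}\xi'(u)$. The error measured from $\xi(u)$ is therefore not $O_p(h^2)$.

**The number of time points in the window.** Let $u<1$, $h=T^{-2}$ and $M=T^3$, so that $MTh\to\infty$ and $MTh^5\to0$, but $Th\to0$. Only $s=t$ receives weight, so $\Delta=O_p(M^{-1/2})$. By (S2.4), the normalised error in Theorem 2 tends to zero in probability, although $\Sigma_\xi(u)\ne0$.

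**The kernel sums.** Let $K$ equal $1/2$ at the irrational points of $[-1,1]$ and zero elsewhere, and take rational bandwidths of order $T^{-1/5}$. Assumption 1(iv) holds with a Lebesgue integral, but the criterion in (2) vanishes identically. So neither (3) in Theorem 1 nor Riemann integrability in Theorem 2 can simply be omitted.

**Independence over time.** Let $M=1$, let $\xi$ be constant, and use the same subject effect $\sigma X$ at all times. Adding one to every entry of $Z$ then amounts to shifting the mean of this single Gaussian variable. The shifted and unshifted Gaussian laws are mutually absolutely continuous. Events whose probabilities tend to zero under one parameter value therefore have the same property under the other, and no estimator is consistent at both.
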